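# Optimal quantum algorithms for approximating minimum cuts and effective resistances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a connected graph with $n$ vertices, $m\ge 3n$ edges and nonnegative integer weights of polylogarithmically many bits, given by adjacency arrays. We show that approximating its minimum cut, or an effective resistance, to relative error $\varepsilon\le 1/2$ has quantum query complexity
$$\widetilde\Theta\Big(\min\Big\{m,\ \sqrt{mn}+\sqrt{m/\varepsilon}\Big\}\Big).$$
Error $1/n$ therefore costs essentially no more than constant error. This answers a question of Apers and de Wolf, whose upper bound for both problems was $\widetilde O(\sqrt{mn}/\varepsilon)$. For minimum cut the same bound holds for time, given quantum-readable classical memory. For effective resistance we bound only the number of queries.

## 1 Introduction

A general way to speed up a graph problem on a quantum computer is to sparsify the graph first. Apers and de Wolf [AdW20] construct an $\varepsilon$-spectral sparsifier in time $\widetilde O(\sqrt{mn}/\varepsilon)$, and they prove that this is optimal. Minimum cuts and effective resistances can then be approximated classically on the sparsifier. Without quantum queries these problems cost $\Omega(m)$, even at constant error.

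The optimality of the sparsifier does not tell us how hard its applications are. The first open question of [AdW20] asks whether their lower bound extends to an application, and it names minimum cut and effective resistance. The work of Apers and Lee [AL21] on exact minimum cuts adds a puzzle. In a simple graph the exact answer takes time only $\widetilde O(\sqrt{mn})$, although it requires relative precision $1/n$. With general weights it takes $\Omega(n^2)$ queries.

We determine the query complexity of both problems at every density and every precision, up to polylogarithmic factors. The lower bound of [AdW20] extends to neither of them. The costs of the graph's size and of the precision add rather than multiply.

| Problem | Earlier upper bound | This paper |
|---|---|---|
| $(1+\varepsilon)$-minimum cut (time) | $\sqrt{mn}/\varepsilon$ [AdW20] | $\sqrt{mn}+\sqrt{m/\varepsilon}$, tight |
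| exact minimum cut (time) | $\sqrt{mn\tau}$ [AL21] | $\sqrt{mn}+\sqrt{m\lambda/w_{\min}}$ |
| effective resistance (queries) | $\sqrt{mn}/\varepsilon$ [AdW20] | $\sqrt{mn}+\sqrt{m/\varepsilon}$, tight |

The table omits polylogarithmic factors and the trivial cap of $m$. Here $\lambda$ is the weight of a minimum cut, $w_{\min}$ is the smallest positive weight, and $\tau$ is the largest weight divided by $w_{\min}$. Note that $\lambda/w_{\min}\le n\tau$.

Sparsification stops giving a speedup at $\varepsilon=\sqrt{n/m}$. On dense graphs our speedup persists until $\varepsilon$ reaches $1/m$. The formula also accounts for both phenomena in [AL21], which sit at $\varepsilon\approx 1/n$ and $\varepsilon\approx 1/m$.

**Model.** The input $G=(V,E,w)$ has no loops or parallel edges. Its weights are nonnegative integers of $\mathrm{polylog}(n)$ bits, and its edges of positive weight form a connected graph. Each vertex $v$ has an array of $N_v$ *slots*, one per incident edge, in arbitrary order. A query returns $N_v$, or the neighbor and weight in a given slot. We read all the numbers $N_v$ at the start. Since zero weights are allowed, the adjacency matrix model is the special case $m=\binom n2$.

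Time counts classical operations, elementary gates, input queries, and accesses to a classical-write, quantum-read memory (QRAM). Unlike [AdW20], we do not restrict the number of qubits. Subroutines are amplified to error $n^{-c}$ for a sufficiently large constant $c$.

We write $\delta S$ for the set of edges leaving $S$, and $w(A,B)$ for the weight between disjoint sets $A$ and $B$. We write $L$ for the Laplacian, $L^+$ for its pseudoinverse, and $\|x\|_L^2=x^TLx$.

**Two tools.** The first is the theorem of [AdW20]. For any constant $\eta>0$ and any graph, connected or not, it finds with probability $1-O(1/n)$ a graph $H$ with $\widetilde O(n)$ edges and
$$(1-\eta)L\preceq L_H\preceq(1+\eta)L,$$
in time $\widetilde O(\sqrt{mn})$. We never use a more accurate sparsifier.

The second is the summation method of van Apeldoorn, Gribling and Nieuwboer [AGN24]. We include a proof because we will run it in superposition.

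**Lemma 1.** *Given query access to $N$ nonnegative numbers with sum at most $B$, and $0<\xi\le B$, we can estimate their sum within $\xi$ in time $\widetilde O(\sqrt{NB/\xi})$ and polylogarithmic workspace. If the numbers are integers, so is the estimate. If every nonzero number exceeds $\xi$, the estimate is exact.*

*Proof.* At most $B/\xi$ numbers exceed $\xi$. Visit them in order of index and keep their running sum. By doubling and minimum finding [DH96], reaching the next one at distance $g$ takes time $\widetilde O(\sqrt g)$. Cauchy–Schwarz bounds the total by $\widetilde O(\sqrt{NB/\xi})$.

Let the other numbers have sum $N\xi\alpha$, so that $\alpha\le B/(N\xi)$. Amplitude estimation [BHMT02] with $M$ iterations estimates $\alpha$ within $2\pi\sqrt\alpha/M+\pi^2/M^2$, and it returns $0$ if $\alpha=0$. For $M\ge20\sqrt{NB/\xi}$ the error in the sum is at most $\xi/2$. When the sum is an integer, rounding at most doubles the error. ∎

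## 2 Quantum speedup for approximate and exact minimum cut

**Theorem 2.** *There is a quantum algorithm that, with probability at least $2/3$, outputs a cut of weight at most $(1+\varepsilon)\lambda$ and a number within $\varepsilon\lambda$ of $\lambda$. It has time complexity $\widetilde O(\min\{m,\sqrt{mn}+\sqrt{m/\varepsilon}\})$. An exact minimum cut and its weight can be found in time $\widetilde O(\min\{m,\sqrt{mn}+\sqrt{m\lambda/w_{\min}}\})$.*

In the adjacency matrix model the first bound is $\widetilde O(n^{3/2}+n/\sqrt\varepsilon)$.

The algorithm of [AL21] learns all edges that lie in nontrivial near-minimum cuts. With weights there may be too many of these, so we compare cuts without learning their edges. Two near-minimum cuts that differ on vertices with $\ell$ slots in total can be compared in time $\widetilde O(\sqrt{\ell/\varepsilon})$. We arrange the search as a binary recursion in which $\ell$ halves at each level. The factor $\sqrt2$ saved on comparisons then pays for a Grover search over the two branches.

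The first step makes a minimum cut an interval of a known vertex order. It builds on Karger's tree packing [Kar00]. Heavy paths, the idea of one tree edge being interested in another, and the Monge property come from the classical algorithms of Mukhopadhyay and Nanongkai [MN20] and Gawrychowski, Mozes and Weimann [GMW21].

### 2.1 Turning a minimum cut into an interval

**Lemma 3.** *Let $H$ be an explicit connected weighted graph with $\widetilde O(n)$ edges and minimum cut weight $\mu$. A classical randomized algorithm outputs a linear order of $V$ in time $\widetilde O(n)$ with the following property. For every cut $\delta S$ of weight at most $17\mu/16$, with probability $\Omega(1/\log^3n)$ either $S$ or its complement is an interval.*

*Proof.* All weights in this proof are those of $H$. We use [Kar00, Theorem 4.1] in the form for near-minimum cuts given in [AL21]. In near-linear time we obtain $\mu$ and $O(\log n)$ spanning trees. With high probability, every cut of weight at most $17\mu/16$ contains at most two edges of one of these trees. Guess such a tree $T$ for $S$, root it, and let $T_u$ be the vertex set of the subtree at $u$.

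Call a child with a largest subtree *heavy*, one for each non-leaf vertex. The edges to heavy children partition $V$ into paths. The *block* $B_P$ of a path $P$ is the subtree at its top vertex. Its *level* is the number of non-heavy edges above it, which is at most $\log_2n$. Blocks of the same level are disjoint.

List $V$ in preorder, visiting heavy children last. Each block is then an interval, and $T_u$ is a suffix of $B_P$ for every $u\in P$.

Up to complementation, $S$ is $T_u$ or $T_u\triangle T_v$. In the first case, or if $u$ and $v$ lie on the same path, $S$ is an interval of the preorder.

Otherwise $u\in P$ and $v\in Q\ne P$, at levels $i\le j$. Put $Z=B_Q$. Since $u\notin Z$, the set $Z$ is either disjoint from $T_u$ or contained in it. Let $X$ be the one of $T_u$ and $V\setminus T_u$ that avoids $Z$. Our cut is $\delta(X\cup T_v)$, so
$$2w(X,T_v)=w(\delta X)+w(\delta T_v)-w(\delta S)\ge 15\mu/16 .$$
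Say that a set $X'$ *points to* a set $Z'$ if they are disjoint and
$$w(X',Z')\ge\mu/3,\qquad w(\delta X')-w(X',Z')\le4\mu/3 .$$
Then $X$ points to $Z$, because the edges from $X$ to $V\setminus(X\cup Z)$ all lie in $\delta S$. We will use the following observation.

> $(*)$ Suppose $X_1,\dots,X_t$ point respectively to pairwise disjoint sets $Z_1,\dots,Z_t$. If $X_1$ contains every $X_k$ and avoids every $Z_k$, then $t\le5$.

Indeed, $(t-1)\mu/3\le\sum_{k\ge2}w(X_k,Z_k)\le w(\delta X_1)-w(X_1,Z_1)\le4\mu/3$.

We can find all blocks that a subtree, or its complement, points to in polylogarithmic time. Order its boundary edges by their outer endpoint. The edges into such a block are consecutive and carry at least a fifth of the boundary weight. They therefore include one of the weighted quantiles $1/6,\dots,5/6$. Binary search in a two-dimensional range-sum structure finds these quantiles, and we test the blocks containing them.

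Now guess $i$, $j$, and which case applies: the preorder case above or one of the cases below.

*Case 1: $Z$ is disjoint from $B_P$.* Say that a path $P'$ *likes* a block disjoint from $B_{P'}$ if $T_{u'}$ points to that block for some $u'\in P'$. By $(*)$, a path likes at most five blocks of each level. Here $P$ likes $B_Q$, and by symmetry $Q$ likes $B_P$.

Each level-$i$ path picks a random level-$j$ block that it likes, and each level-$j$ path picks a random level-$i$ block that it likes. If $i=j$, each path picks only once. Color the level-$i$ blocks red or blue at random. Keep a pair $(B,Z')$ of blocks of levels $i,j$ if their paths picked each other, $B$ is red, and $Z'$ lies in a blue block. The kept blocks are pairwise disjoint.

For each kept pair, list $B$ in preorder and then $Z'$ in reverse preorder. List the remaining vertices last. With probability at least $1/100$ the pair $(B_P,Z)$ is kept, and then $T_u\cup T_v$ is an interval.

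*Cases 2a and 2b: $Z\subset B_P$, with $X=T_u$ in 2a and $X=V\setminus T_u$ in 2b.* Consider a level-$i$ path $P'$ and a level-$j$ block $Z'\subset B_{P'}$. Call $u'\in P'$ a *witness* for $Z'$ if $T_{u'}$ (in 2a) or $V\setminus T_{u'}$ (in 2b) points to $Z'$. If $Z'$ has witnesses, its *range* is the smallest preorder interval containing $Z'$ and all of them.

A position $p$ lies in at most six ranges. At most one of the corresponding blocks contains $p$, and all of them lie in the same $B_{P'}$. Consider the blocks that do not contain $p$.

- In 2a they all precede $p$, and each has a witness at or after $p$.
- In 2b they all follow $p$, and each has a witness at or before $p$.

In both cases the sets associated with these witnesses are nested and avoid all these blocks. So $(*)$ bounds their number by five.

Greedily color the ranges with six colors so that ranges of the same color are disjoint, and select a random color. Within each level-$i$ block, move the selected level-$j$ blocks to the end, in reverse order of appearance. In 2a, also reverse each moved block internally.

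With probability $1/6$ the block $Z$ is selected. Its range contains $u$ and meets no other selected block. The other selected blocks inside $T_u$ are therefore exactly those that followed $Z$ in $B_P$. The new order lists consecutively the unmoved part of $T_u$, these blocks, and $Z$. In 2a the block $Z$ now begins with $T_v$, so $T_u\cup T_v$ is an interval. In 2b it begins with $Z\setminus T_v$, so $T_u\setminus T_v$ is an interval.

All guesses are correct with probability $\Omega(1/\log^3n)$. ∎

### 2.2 Searching a halving recursion

A *task* is a string of polylogarithmic length with a nonnegative integer size. A *record* is such a string with an integer score. A *splitting procedure of rate $C$* receives a task and a bound $\ell$ on its size. In time $C\sqrt\ell$ it returns at most one record and two tasks of size at most $\ell/2$. It may be quantum, and the tasks may be empty.

Starting from a bound $\ell_0\le\mathrm{poly}(n)$, the *full recursion* applies the procedure to every task at depths $0,\dots,D$, where $D=\lceil\log_2\ell_0\rceil+1$. Tasks at depth $D$ have size zero.

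**Lemma 4.** *Suppose that, except with probability $\rho$, all records of the full recursion belong to a set $\mathcal R$. There is an algorithm running in time $\widetilde O(C\sqrt{\ell_0})$ that has the following properties, except with probability $\rho\cdot\mathrm{poly}(n)+n^{-c}$.*

1. *It returns a record in $\mathcal R$, or nothing.*
2. *If the full recursion contains a record of score at most $\theta$ with probability at least $1/2$, then it returns a record of score at most $\theta$.*

Nested amplitude amplification is due to Aaronson and Ambainis [AA05]. We damp it, as in fixed-point search [YLC14], so that it cannot overshoot.

*Proof.* Fix an integer threshold, and call a record *accepted* if its score is at most the threshold.

Consider one round of amplitude amplification in which both reflections use a phase $\omega$ in place of $-1$. Choose $\omega$ with $|1-\omega|^2=4-\sigma$, where $\sigma=1/(10D)$. The round makes three calls and multiplies the accepting component by a scalar of modulus at most $3$. A direct calculation shows that it changes acceptance probability $p$ into
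$$g(p)=1-(1-p)\big(1-(4-\sigma)p\big)^2 .$$
We claim that
$$g(p)\ge\min\{\kappa p,\ \sigma/4\},\qquad\text{where }\kappa=9-26\sigma. \tag{1}$$
For $p\le\sigma$, expanding gives $g(p)\ge p(9-2\sigma-24p)\ge\kappa p$. For $\sigma\le p\le2/(4-\sigma)$ we have $g(p)\ge p\ge\sigma$. For larger $p$ we have $1-g(p)\le(1-\sigma/4)^2(1-p)(4p-1)^2\le1-\sigma/4$.

Let $k_j=\lfloor j\log_92\rfloor$. Define an algorithm $\mathcal A_j$ on tasks at depth $j$ as follows. It splits the task and returns the record if it is accepted. Otherwise, if $j<D$, it runs $\mathcal A_{j+1}$ on a uniformly random child. If $j\ge1$ and $k_j>k_{j-1}$, all of this is wrapped in one round of the amplification above.

To make the procedures unitary, run them for a fixed number of steps and defer measurements into fresh qubits. The three calls in a round reuse the same registers. Hence $\mathcal A_j$ uses $\widetilde O(C\sqrt{\ell_02^{-j}})$ qubits, which also bounds the cost of its reflections. The work at depth $j$ is executed $3^{k_j}\le2^{j/2}$ times. So $\mathcal A_0$ takes time $\widetilde O(C\sqrt{\ell_0})$.

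Let $\pi(z)$ be the probability that the full recursion below a task $z$ contains an accepted record. Put $\gamma_{D+1}=\sigma/4$, and define
$$\gamma_j=\begin{cases}\min\{\kappa\gamma_{j+1}/2,\ \sigma/4\}&\text{if depth $j$ is amplified,}\\ \gamma_{j+1}/2&\text{otherwise.}\end{cases}$$
By downward induction, a union bound over the two children, and (1), the algorithm $\mathcal A_j$ accepts $z$ with probability at least $\gamma_j\pi(z)$. Let $j\ge1$ be the smallest index with $\gamma_j=\sigma/4$. Then
$$\gamma_0=\frac\sigma4\,2^{-j}\kappa^{k_{j-1}}\ge\frac{\sigma}{72}(\kappa/9)^D=\Omega(1/D).$$
So polylogarithmically many repetitions find an accepted record whenever $\pi\ge1/2$ at the root.

The full recursion has in expectation at most $2^{D+1}\rho$ records outside $\mathcal R$. Amplification increases the probability of returning one by a factor of at most $9^{k_D}\le2^D$. Binary search over the threshold completes the proof. ∎

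### 2.3 Finding the best interval

*Proof of Theorem 2.* Karger's classical algorithm [Kar00] gives the bound $\widetilde O(m)$. For the other bound we may assume $1/m\le\varepsilon\le1/10$.

Compute a sparsifier $H$ with $\eta=1/50$, and its minimum cut weight $\mu$. A minimum cut of $G$ has weight at most $\frac{51}{49}\mu<\frac{17}{16}\mu$ in $H$. Draw polylogarithmically many orders from Lemma 3. With high probability, one of them makes a shore of a minimum cut of $G$ an interval avoiding the last vertex. We process each order as follows and return the cut with the smallest estimate.

Let the order be $v_1,\dots,v_n$. A *cell* is a pair $(a,b)$ with $0\le a<b\le n-1$, where $a$ is its row and $b$ its column. It represents the set $S(a,b)=\{v_{a+1},\dots,v_b\}$. Let $c(a,b)$ and $h(a,b)$ be the weights of this cut in $G$ and $H$. A range-sum structure in QRAM evaluates $h$ in polylogarithmic time.

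Submodularity of the cut function gives the Monge inequality
$$c(a',b)+c(a,b')\le c(a,b)+c(a',b')\qquad(a<a'<b<b'), \tag{2}$$
and the same inequality holds for $h$.

Call a cell *fair* if $h\le3\mu$ and *good* if $h\le2\mu$. The sparsifier guarantee implies three facts:

- Fair cells have $c\le4\mu$.
- Cells with $c\le3\lambda/2$ are good.
- A good cell has smaller $c$ than any cell that is not fair.

Give index $a$ the position $p_a=\sum_{k\le a}N_{v_k}$. The *span* of a range of indices is the difference between its extreme positions. Set $\xi=\varepsilon\mu/(c_0\log^3n)$ for a large constant $c_0$. All splitting procedures below have rate $\widetilde O(\sqrt{n+\lambda/\xi})$. This rate permits a scan of a range of span at most $\ell$, which has at most $\min\{\ell+1,n\}$ indices.

*Comparing cells.* Let $(a,b)$ and $(a',b')$ be fair, with $|p_a-p_{a'}|+|p_b-p_{b'}|\le\ell$. Write $S$ and $S'$ for their sets. An edge lies in exactly one of the two cuts precisely when it has exactly one endpoint in $S\triangle S'$. This set consists of at most two intervals, with at most $\ell$ slots in total.

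So $c(a,b)-c(a',b')$ is a difference of two sums over these slots, each at most $4\mu$. Lemma 1 estimates it within $\xi$ in time $\widetilde O(\sqrt{\ell\lambda/\xi})$. Taking $S'=\emptyset$ in the same way estimates $c(a,b)$ itself when $p_b-p_a\le\ell$.

We now apply Lemma 4 three times, each application calling the previous one. Errors are amplified to a sufficiently small inverse polynomial at each stage.

*Rows.* The input is one row and a range of columns of span at most $\ell$ that contains a good cell. We find a fair cell whose value exceeds the minimum in this range by at most $\xi_1=O(\xi\log n)$.

A task is a subrange together with a fair *reference* cell in it and a score. Its size is the span. The score estimates the value of the reference minus the value of the initial reference.

The procedure outputs the reference as its record and cuts the range at the midpoint of its positions. In each half it scans for a fair cell. It discards the half if there is none. Otherwise it makes that cell the new reference and scores it by one comparison.

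Every fair cell eventually becomes a reference, and all scores are correct within $O(\xi\log n)$. The minimum of the range is attained at a fair cell, so Lemma 4 gives the claim.

*Boxes.* A *box* is the product of a range of rows and a later range of columns. Its size is the sum of their spans. Given a box, we return a fair cell of it or nothing. If the box contains a cell of value $\lambda$, we return a cell of value at most $\lambda+\xi_2$, where $\xi_2=O(\xi\log^3n)$.

Since $h$ satisfies (2), we can list its row minima in a box by the usual divide and conquer: scan the middle row and recurse on the two remaining corners. This takes time near-linear in the number of rows and columns, and polylogarithmic workspace. In particular, we can identify the rows that contain a good cell. Boxes with no good cell are always discarded. Every other box carries a good reference cell with a score, as above.

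To *pivot* a box, take the median $a$ of its rows that contain a good cell. Run the row search on it to obtain a cell $(a,b)$. Replace the box by this pivot cell and the two sub-boxes
$$\{(a',b'):a'<a,\ b'\ge b\}\qquad\text{and}\qquad\{(a',b'):a'>a,\ b'\le b\}.$$
Score the pivot and the new references by comparison with the old reference.

The sizes of the sub-boxes add up to at most the old size. Each has at most half as many rows containing good cells. Moreover, every removed cell has a surviving substitute whose value is at most $\xi_1$ larger. For a cell in row $a$, the substitute is the pivot. For any other removed cell $(a',b')$, inequality (2) gives
$$c(a',b)\le c(a',b')+c(a,b)-c(a,b')\le c(a',b')+\xi_1 .$$

A task is now a list of boxes of total size at most $\ell$. To split it, divide the list into a left list, at most one middle box, and a right list, with both lists of total size at most $\ell/2$. Pivot the middle box. Since the total size is at most $\ell$, either the first sub-box fits into the left list or the second fits into the right list. Move it there and make the other sub-box the middle box.

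After $O(\log n)$ pivots no middle box remains, and the two lists are the children. The record is the lowest-scoring cell among the task's references and these pivots. Lists grow by $O(\log n)$ boxes per level, so tasks have polylogarithmic length.

Each score results from a chain of $O(\log^2n)$ comparisons. Follow a cell of value $\lambda$ through its substitutes. It undergoes $O(\log^2n)$ pivots, so its value stays below $\lambda+O(\xi\log^3n)\le3\lambda/2$. It therefore stays good, and its box is never discarded. It ends as a pivot or as the reference of a box of size zero. Lemma 4 gives the claim.

*All cells.* A task is a range of indices, with size equal to its span. Cut it at the midpoint of its positions into $I_1$ and $I_2$, which are the children. Run the box search on $I_1\times I_2$. If it returns a cell, estimate that cell's value directly within $\xi$ and output it as the record.

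The initial range has span at most $2m$, and every cell lies in one of the boxes searched. Lemma 4 takes time $\widetilde O(\sqrt{m(n+\lambda/\xi)})$. Any cut it returns comes with an estimate correct within $\xi$. For an order in which a minimum cut is a cell, the estimate is at most $\lambda+\xi_2+\xi$. Choosing $c_0$ large makes $\xi_2+2\xi\le\varepsilon\lambda$, which proves the first claim.

For the exact claim, find $w_{\min}$ by minimum finding and set $\xi=w_{\min}/2$ instead. Every nonzero term passed to Lemma 1 is an edge weight, so all comparisons are exact. All the error terms above then vanish. ∎

## 3 Quantum query complexity of effective resistance

The effective resistance between $u$ and $v$ is $b^TL^+b$ with $b=e_u-e_v$. We treat a general demand vector $b$.

**Theorem 5.** *Given an explicit nonzero vector $b\perp\mathbf 1$, a quantum algorithm estimates $b^TL^+b$ to relative error $\varepsilon$, with probability at least $2/3$, using $\widetilde O(\min\{m,\sqrt{mn}+\sqrt{m/\varepsilon}\})$ queries.*

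We leave a time-efficient version of this theorem open.

Besides [AdW20], earlier algorithms use span programs [IJ19] or quantum walks, most recently in work of Apers, Roland and Zhang [ARZ26]. Their costs depend on quantities such as the resistance or an escape time, and can be smaller on favorable graphs. Their dependence on the precision is a multiplicative factor of at least $1/\varepsilon$.

We first find potentials whose error is about $\sqrt\varepsilon$ in each of a list of directions. Their total error in the $L$-norm need not be comparably small. We then use the adversary bound to estimate the energy of the error. The directions come from an expander decomposition, a device also used in classical sketches of quadratic forms [ACK+16, JS18].

We may assume $\varepsilon\ge1/m$, since otherwise we read the whole graph.

### 3.1 Local coordinates

We construct partitions $\mathcal P_1,\dots,\mathcal P_r$ of $V$. The *class* of a vertex pair is the first $j$ for which it lies within a part of $\mathcal P_j$.

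In round $j$, let $F_j$ consist of the edges that have no class yet. We can query $F_j$ by treating all other weights as zero. Compute a sparsifier $H_j$ of $F_j$ with $\eta=1/10$, and put $d_j(v)=2\deg_{H_j}(v)$, using weighted degrees.

Obtain $\mathcal P_j$ by the standard decomposition [KVV04]. Make the isolated vertices of $H_j$ singletons. Repeatedly split any part that has a cut of conductance below $\phi=1/(20\log_2n)$, always measuring volume by degrees in $H_j$. Charging each cut to its smaller side shows that at most a tenth of the weight of $H_j$ is cut. Since $H_j$ approximates every cut of $F_j$, the graph $F_{j+1}$ has at most half the weight of $F_j$. So after $r=\mathrm{polylog}(n)$ rounds every edge of positive weight has a class. This costs $\widetilde O(\sqrt{mn})$ queries.

For $y\in\mathbb R^V$, let $\hat y_{j,v}$ be $y_v$ minus the $d_j$-weighted mean of $y$ on the part of $\mathcal P_j$ containing $v$. Set it to zero on singletons. The construction has three properties:

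- If $uv$ has class $j$, then $y_u-y_v=\hat y_{j,u}-\hat y_{j,v}$.
- The class-$j$ edges at $v$ have total weight at most $d_j(v)$.
- By Cheeger's inequality on each part,
$$d_j(v)\,\hat y_{j,v}^2\le O(\log^2n)\,\|y\|_L^2. \tag{3}$$

Write $H=H_1$ and rescale $b$ so that $b^TL_H^+b=1$. Then $x=L^+b$ satisfies $\|x\|_L^2=b^TL^+b\in[0.9,1.1]$.

### 3.2 Potentials with evenly spread error

**Lemma 6.** *With $\widetilde O(\sqrt{mn}+\sqrt{m/\varepsilon})$ queries we can find, with high probability, a vector $f$ with $\|f\|_L\le2$ such that $y=x-f$ satisfies*
$$d_j(v)\,\hat y_{j,v}^2\le\zeta^2\quad\text{for all }j,v,\qquad\text{where }\zeta=\widetilde O(\sqrt\varepsilon).$$

*Proof.* Let $K=\max\{1/\varepsilon,\ c_1n\log^2n\}$ for a large constant $c_1$. Write $\chi_e=e_u-e_v$ for an edge $e=uv$. Start with $f_0=0$. In step $k$, sample each edge independently with probability
$$p_e=\min\big\{1,\ Kw_e(\chi_e^Tf_k)^2+w_e\chi_e^TL_H^+\chi_e\big\}.$$
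The second term is the usual effective-resistance sampling probability [SS11], and it sums to $O(n)$. Give each sampled edge weight $w_e/p_e$, call the resulting Laplacian $\tilde L_k$, and set
$$f_{k+1}=f_k+L_H^+(b-\tilde L_kf_k).$$
While $\|f_k\|_L\le2$, there are $O(K)$ sampled edges with high probability. After tossing the coins for all vertex pairs in advance, Grover search finds them with $\widetilde O(\sqrt{mK})$ queries.

Let $\nu_k=(\tilde L_k-L)f_k$, and fix $\varphi$ with $\|\varphi\|_L\le1$. Put $\alpha_e=\sqrt{w_e}\chi_e^Tf_k$ and $\beta_e=\sqrt{w_e}\chi_e^T\varphi$. Conditioned on $f_k$,
$$\varphi^T\nu_k=\sum_e\big(\mathbf 1[e\text{ sampled}]/p_e-1\big)\alpha_e\beta_e$$
is a sum of independent centered variables. Terms with $p_e\in\{0,1\}$ vanish.

For the other terms, $\beta_e^2\le w_e\chi_e^TL^+\chi_e$ gives $p_e\ge K\alpha_e^2+0.9\beta_e^2$. So each term is at most $1/\sqrt K$ in absolute value, and the total variance is at most $\sum_e\beta_e^2/K\le1/K$. By Bernstein's inequality, with high probability $|\varphi^T\nu_k|\le t$, where $t=O(\log n/\sqrt K)$.

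On $\mathbf 1^\perp$, the operator $A=I-L_H^+L$ is self-adjoint for the $L$-inner product and has norm at most $1/9$. The iteration gives
$$x-f_k=A^kx+\sum_{i<k}A^{k-1-i}L_H^+\nu_i .$$
Fix $\psi$ with $\|\psi\|_L=1$, and apply the preceding bound to the fixed vectors $L_H^+LA^{k-1-i}\psi$. With high probability,
$$\big|\langle\psi,\ x-f_k-A^kx\rangle_L\big|\le\tfrac{10}9\,t\sum_{i\ge0}9^{-i}\le2t. \tag{4}$$

Applying (4) to an $L$-orthonormal basis gives $\|f_k\|_L\le\frac{10}9\|x\|_L+2t\sqrt n\le2$ at every step.

Stop at $k=\lceil\log_2K\rceil$, when $\|A^kx\|_L\le t$. By (3), each functional $y\mapsto\sqrt{d_j(v)}\,\hat y_{j,v}$ has norm $O(\log n)$ with respect to $\|\cdot\|_L$. Applying (4) to these functionals proves the lemma with $\zeta=O(t\log n)$. ∎

### 3.3 Estimating the remaining energy

*Proof of Theorem 5.* Put $\Phi(G)=\|y\|_L^2$. Then
$$b^TL^+b=2b^Tf-f^TLf+\Phi(G).$$
The first term is known. The quantity $f^TLf\le4$ is a sum of nonnegative terms over the slots, so Lemma 1 estimates it within $\varepsilon/4$ using $\widetilde O(\sqrt{m/\varepsilon})$ queries. It remains to estimate $\Phi(G)$ within $\varepsilon/2$.

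Regard the partitions, the numbers $d_j(v)$, and the vectors $b$ and $f$ as fixed. Let $\mathcal G$ be the finite set of connected inputs with the known array lengths that satisfy the following conditions, where $y=L^+b-f$:

- every edge of positive weight has a class;
- the class-$j$ edges at each $v$ have total weight at most $d_j(v)$;
- $\|f\|_L\le2$ and $\|y\|_L\le4$;
- $d_j(v)\hat y_{j,v}^2\le\zeta^2$ for all $j,v$.

With high probability the actual input belongs to $\mathcal G$.

Write $G_s$ for the content of slot $s$. Say that a function $\Gamma(G,G')$ has *cost* at most $Q$ if there are vectors $\mathbf p_{G,s}$ and $\mathbf q_{G',s}$ with
$$\Gamma(G,G')=\sum_{s:\,G_s\ne G'_s}\langle\mathbf p_{G,s},\mathbf q_{G',s}\rangle,\qquad \max_G\sum_s\|\mathbf p_{G,s}\|^2\cdot\max_{G'}\sum_s\|\mathbf q_{G',s}\|^2\le Q^2 .$$
Cost is subadditive, by rescaling and taking direct sums. It is unchanged by negating $\Gamma$ or swapping its arguments. The tightness of the general adversary bound [Rei11, LMR+11] states the following: if the constant function $1$ on $\mathcal X\times\mathcal Y$ has cost at most $Q$, then $O(Q)$ queries distinguish inputs in $\mathcal X$ from inputs in $\mathcal Y$ with bounded error.

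We show that $\Phi(G)-\Phi(G')$ has cost $O(r\zeta\sqrt m)$ on $\mathcal G\times\mathcal G$. Use primes for quantities belonging to $G'$, and put $M=L'-L$. Since $x^TMx'=b^TL^+b-b^TL'^+b$,
$$\Phi(G)-\Phi(G')=x^TMx'-f^TMf=f^TMy'+y^TMf+y^TMy'. \tag{5}$$
Split $M$ into its $r$ classes and fix one class $j$. From now on, weights outside this class count as zero and we omit the index $j$. Vertices with $d(v)=0$ contribute nothing.

*The first two terms of (5).* For a slot $s$ of $v$ containing the neighbor $u$, put $g_s=w_{uv}(f_v-f_u)$. This number depends only on the slot and its content. We have
$$f^TMy'=\sum_v\sum_{s\text{ of }v}(g'_s-g_s)\,\hat y'_v ,$$
and slots with $G_s=G'_s$ contribute zero. Restrict the sum to the other slots and treat its two parts separately.

For $g'_s\hat y'_v$, take $\mathbf p=1$ and $\mathbf q=g'_s\hat y'_v$. Since $w'_{uv}\le d(v)$, the two sums of squares are at most $2m$ and $2\zeta^2\|f\|_{L'}^2\le8\zeta^2$.

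For $g_s\hat y'_v$, take $\mathbf p=g_s/\sqrt{d(v)}$ and $\mathbf q=\sqrt{d(v)}\,\hat y'_v$. The sums of squares are at most $8$ and $2m\zeta^2$.

So $f^TMy'$ has cost at most $8\zeta\sqrt m$. Swapping $G$ and $G'$ gives the same bound for $y^TMf$.

*The last term of (5).* Here an edge common to both graphs may occupy different slots, which needs care. Put $a_{uv}=\sqrt{w_{uv}}$, with value zero for non-edges. The identity $w'-w=a(a'-a)+a'(a'-a)$ gives $y^TMy'=\Gamma(G,G')-\Gamma(G',G)$, where
$$\Gamma(G,G')=\sum_v\sum_u a_{uv}(y_v-y_u)\,(a'_{uv}-a_{uv})\,\hat y'_v .$$
A nonzero term corresponds to the unique slot $s$ of $v$ that contains $u$ in $G$. The term vanishes if $G_s=G'_s$. For this slot define
$$\mathbf p_{G,s}=a_{uv}(y_v-y_u)\Big(e_u\oplus\frac{a_{uv}}{\sqrt{d(v)}}\Big),\qquad \mathbf q_{G',s}=\hat y'_v\Big(\sum_{z}a'_{zv}e_z\ \oplus\ -\sqrt{d(v)}\Big).$$
Their inner product is the required term. We have $\sum_s\|\mathbf p_{G,s}\|^2\le4\|y\|_L^2\le64$, and $\|\mathbf q_{G',s}\|^2\le2d(v)(\hat y'_v)^2\le2\zeta^2$ for every slot. So $\Gamma$ has cost at most $16\zeta\sqrt m$. Summing over the classes proves the claim.

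*From differences to an estimate.* Fix $\theta$, and let
$$\mathcal X=\{G\in\mathcal G:\Phi(G)\ge\theta+\varepsilon/8\},\qquad\mathcal Y=\{G\in\mathcal G:\Phi(G)\le\theta-\varepsilon/8\}.$$
On $\mathcal X\times\mathcal Y$,
$$\frac1{\Phi(G)-\Phi(G')}=\int_0^\infty e^{-t(\Phi(G)-\theta)}\,e^{-t(\theta-\Phi(G'))}\,dt .$$
This is an inner product of two vectors of squared norm at most $4/\varepsilon$, one depending only on $G$ and the other only on $G'$. Tensoring them with the vectors above shows that the constant function $1$ has cost $O(r\zeta\sqrt m/\varepsilon)=\widetilde O(\sqrt{m/\varepsilon})$.

This many queries therefore distinguish $\mathcal X$ from $\mathcal Y$. Whatever the test answers on other inputs, its answer locates $\Phi(G)$ on one side of $\theta$ up to error $\varepsilon/8$. Binary search on $[0,16]$ estimates $\Phi(G)$ within $\varepsilon/2$. ∎

## 4 Matching lower bounds

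**Theorem 7.** *Let $n$ be sufficiently large, $3n\le m\le\binom n2$ and $0<\varepsilon\le1/2$. On graphs with $n$ vertices and at most $m$ edges, each of the following tasks requires $\Omega(\min\{m,\sqrt{mn}+\sqrt{m/\varepsilon}\})$ quantum queries:*

- *estimating $\lambda$ to relative error $\varepsilon$;*
- *outputting a cut of weight at most $(1+\varepsilon)\lambda$;*
- *estimating the effective resistance of a given pair to relative error $\varepsilon$.*

*This holds even if the edges and their order in the arrays are known, and only the weights, which are positive integers at most $\mathrm{poly}(n)$, are unknown.*

Since the edges are known, the bound also applies to sorted arrays and to the adjacency matrix model.

The two constructions adapt known ideas. The first is the cycle-switching argument of Dürr, Heiligman, Høyer and Mhalla [DHHM06], placed on a layered graph so that it works at every density. The second encodes counting, as do the lower bounds for exact minimum cut of Apers and Lee [AL21] and of Lu, Ren, Liu and Tang [LRLT26]. Those papers also use a competing cut to make the output cut reveal the answer.

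*Proof.* In both constructions a hidden bit marks each variable edge. A marked edge has weight $W=2m^3$, and an unmarked edge has weight $1$. One query to the graph can be simulated with $O(1)$ queries to these bits.

*The bound $\Omega(\sqrt{mn})$.* Let $D=\max\{3,\lfloor m/(8n)\rfloor\}$. Arrange $k=\lfloor(n-1)/D\rfloor\ge3$ layers of $D$ vertices in a cycle, and join consecutive layers by complete bipartite graphs of variable edges. Attach the remaining vertices as leaves, one by an edge of weight $m^2$ and the others by edges of weight $W$. There are at most $nD\le m$ edges.

The marked edges will form a perfect matching between each two consecutive layers. Let $\mathcal X$ contain the markings that form a single cycle. Let $\mathcal Y$ contain those that form two cycles, each winding around the layers at least $D/3$ times.

Relate a marking in $\mathcal X$ to one in $\mathcal Y$ if they differ by exchanging the endpoints of two marked edges between the same two layers. Each marking in either set has $\Omega(kD^2)$ related markings. For a given marking, at most $D$ exchanges remove a given marked edge, and at most one exchange creates a given unmarked edge.

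Ambainis's adversary theorem [Amb02] now shows that distinguishing $\mathcal X$ from $\mathcal Y$ takes
$$\Omega\Big(\sqrt{(kD^2)^2/D}\Big)=\Omega(\sqrt{mn})$$
queries.

In $\mathcal X$, the leaf cut of weight $m^2$ is the only cut of weight below $W$. In $\mathcal Y$ we have $\lambda\le m$. So either minimum cut task distinguishes the two sets.

For effective resistance, pick two random layer vertices. In $\mathcal X$ their resistance is at most $n/W$. In $\mathcal Y$ they lie on different marked cycles with probability at least $4/9$, and then their resistance is at least $1/m$. A constant number of estimates distinguishes the two sets.

*The bound $\Omega(\min\{m,\sqrt{m/\varepsilon}\})$.* If $\varepsilon>1/100$, this follows from the first bound. Otherwise split $n-1$ vertices into two nearly equal sets $A$ and $B$, and span each by a star with edges of weight $m^7$. Place $M=\min\{m-n,|A||B|\}=\Omega(m)$ variable edges between $A$ and $B$. Let
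$$t=\big\lfloor\min\{M/2,\ 1/(100\varepsilon)\}\big\rfloor,$$
and attach the last vertex as a leaf by an edge of weight $(t+\frac12)W$.

Suppose that $t'\in\{t,t+1\}$ edges are marked. Determining $t'$ takes $\Omega(\sqrt{Mt})$ queries [BBC+01], which is the claimed bound.

The weight $\Lambda$ between $A$ and $B$ lies in $[t'W,\ t'W+m]$. If $t'=t$, the minimum cut separates $A$ from $B$. If $t'=t+1$, it is the leaf cut. In each case every other cut is heavier by a factor of at least $1+1/(4t)\ge1+25\varepsilon$. The two values of $\lambda$ differ by at least the same factor. So either minimum cut task determines $t'$.

Finally, contracting the stars shows that the effective resistance between their centers is at least $1/\Lambda$. Sending flow $w_e/\Lambda$ across each variable edge shows that it is at most $1/\Lambda+n/m^7$. Its two possible values also differ by a factor of at least $1+1/(4t)$, so an estimate determines $t'$. ∎
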